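# Instance-based prediction of a fixed Lipschitz function: an exact test for noise-free sample complexity

Claude

*Autonomous unpublished manuscript*

A function of slope at most $B$ on $[0,1]^n$ can be learned from noise-free instances, under any distribution, to within $\gamma$ outside a set of probability $\epsilon$. For fixed dimension and confidence, the minimax number of instances has order $(B/\gamma)^n/\epsilon$. This paper gives a parameter-free, polynomial-time, instance-based algorithm that needs asymptotically fewer for *every* fixed target, uniformly over distributions. At accuracy $B2^{-l}$ it needs a fraction of order $\theta_l$ of the minimax number, where $\sum_l\Psi_n(\theta_l)$ is bounded. Here $\Psi_n(t)$ is $t^2$ for $n=1$, $t/\ln(e+1/t)$ for $n=2$, and $t$ for $n\ge3$. We prove that this condition is exact. For $\epsilon\le1/16$ and confidence at least $1/2$, every sequence with a convergent sum is forced on any given learner, at all large $l$, by a single target.

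*Key words:* instance-based prediction, bounded slope, sample complexity, storage reduction, learning theory.

## 1. Introduction

Instance-based prediction (IBP) estimates a numeric attribute of a new instance from stored instances that lie near it. Kibler, Aha, and Albert (1989) proved that IBP learns every function of slope at most $B$ on $[0,1]^n$ from noise-free examples, under any distribution. With confidence $1-\delta$, the predictions are within $\gamma$ of the target outside a set of probability $\epsilon$. Their argument uses about $(k/\epsilon)\ln(k/\delta)$ instances, where $k$ has order $(B/\gamma)^n$.

The worst case of this problem is now understood. For fixed $n$ its sample complexity has order
$$\frac{(B/\gamma)^n+\ln(1/\delta)}{\epsilon},\tag{1}$$
and the upper bound follows from the entropy estimate of Kolmogorov and Tikhomirov (1961). Kohler and Krzyżak (2013) studied the corresponding minimax rates for mean absolute error, and Attias *et al.* (2023) treated general function classes. Average smoothness (Ashlagi *et al.* 2021; Hanneke *et al.* 2023) replaces $B$ by a quantity that depends on the distribution. Individual lower bounds (Antos *et al.* 2000; Kohler 2014) show that minimax exponents cannot be improved by fixing the target.

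We show that the order of (1) can nevertheless be improved for every fixed target, and we determine by how much. The distribution remains arbitrary and may change with $\gamma$. Put $\Psi_n(0)=0$ and
$$\Psi_n(t)=\begin{cases}t^2,&n=1,\\ t/\ln(e+1/t),&n=2,\\ t,&n\ge3.\end{cases}$$

* One algorithm, given only the examples, learns each $f$ of slope at most $B$ to accuracy $B2^{-l}$ from $(\theta_l2^{ln}+4\ln(1/\delta))/\epsilon$ instances. The $\theta_l$ depend only on $f$ and $B$, and $\sum_l\Psi_n(\theta_l)$ is bounded in terms of $n$ alone (Theorem 2). Thus the algorithm attains (1) uniformly, and for each $f$ it replaces $(B/\gamma)^n$ by $o(\gamma^{-n})$.
* Conversely, let $\epsilon\le1/16$, $\delta\le1/2$, and $\sum_l\Psi_n(\theta_l)<\infty$. Then for every learner there is one target of slope at most 1 on which it needs at least $\theta_l2^{ln}/\epsilon$ instances at accuracy $2^{-l}$, for all large $l$ (Theorem 3).

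The closest results in learning theory concern on-line prediction. Kimber and Long (1995) and Long (2000) used the energy $\int|f'|^2$ to bound cumulative error on the line. Doron-Arad *et al.* (2026, revised Appendix A.4) analyze the sum of $n$th powers of the errors by an energy argument, and also find behavior that depends on the dimension. Such bounds add up the errors along one sequence of instances. They give only $O(\gamma^{-n})$ when the instances may be chosen anew for each accuracy. In our sum the worst distribution is taken separately in every term.

Our work also draws on nonlinear approximation. Cubes with holes were used by Cohen *et al.* (1999). The Besov space theory (DeVore 1998; Dahmen and Petrushev 2006) yields approximation bounds like our Lemma 4 with $t^2$ for $n=1$, and with $t^p$, $p>1$, for $n\ge2$. To our knowledge, the endpoint bounds for $n\ge2$ and the exact test for learning are new.

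Sect. 2 describes the algorithms. Sect. 3 proves the upper bounds and Sect. 4 proves the converse. Sect. 5 discusses the scope of the results.

## 2. Algorithms and illustrations

Let $\Omega=[0,1]^n$. A function has *slope at most* $B$ if $|f(x)-f(y)|\le B|x-y|$ for all $x,y$, where distance is Euclidean. The letters $C$ and $c$ denote positive constants that depend only on $n$.

The *dyadic cubes* of level $j\ge0$ partition $\Omega$ into $2^{jn}$ cubes of side $2^{-j}$. They are half-open except along the upper faces of $\Omega$. Each has $2^n$ *children* on the next level.

Let $S$ be the set of training instances, whose $f$-values are known, and fix a tolerance $\gamma>0$. A subset of $S$ is *flat* if some affine function is within $\gamma$ of $f$ at all its points. The *fit* of a flat set is the unique such function whose coefficient vector has least Euclidean norm. The algorithm in Table 1 merges neighboring groups of instances for as long as they remain flat.

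TABLE 1. Prediction with tolerance $\gamma$

> For each dyadic cube $Q$, from smaller to larger:
> * If $|S\cap Q|\le1$, let $L(Q)=S\cap Q$.
> * Otherwise let $U(Q)$ be the union of $L(Q')$ over the children $Q'$ of $Q$. If $U(Q)$ is flat, let $L(Q)=U(Q)$. If not, call $Q$ *cut* and let $L(Q)=\emptyset$.
>
> Call $\Omega$ and the children of cut cubes *terminal*.
>
> For a test instance $x$, find the smallest terminal cube $T$ containing $x$. The prediction $h_\gamma(x)$ is the value at $x$ of the fit of $L(T)$.

The algorithm in Table 2 removes the tolerance by letting each finer prediction make a bounded correction to the preceding one. Daskalakis and Golowich (2022) use a related aggregation over scales.

TABLE 2. Parameter-free prediction from $m$ examples

> Let $a$ and $b$ be the least and greatest training values. If $a=b$, predict $a$.
>
> Otherwise let $\Gamma$ be the least integer power of 2 with $\Gamma\ge b-a$, and set $z=a$.
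>
> For $\eta=\Gamma/2,\Gamma/4,\ldots,\Gamma2^{-m}$:
> * Replace $z$ by the point of $[z-2\eta,z+2\eta]$ nearest to $h_\eta(x)$.
>
> Predict $z$.

Only a cube with two occupied children can be cut, and there are fewer than $m$ such cubes. Each flatness test is a linear program in $n+1$ variables, and each fit is a quadratic program in $n+1$ variables. For fixed $n$, both algorithms therefore take time polynomial in $m$. As usual for compressed quadtrees, we count arithmetic, comparisons, and locating the first binary digit at which two numbers differ as unit operations.

To measure the difficulty of a target, consider a finite family of dyadic cubes that includes $\Omega$. The *atom* of a member $Q$ consists of the points for which $Q$ is the smallest member containing them. Let $K_f(\gamma)$ be the least size of a family such that, on each atom, $f$ is within $\gamma$ of some affine function. This number is nonincreasing in $\gamma$.

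For example, suppose $f$ is affine on one cube of level $j$ and equals another affine function elsewhere. Then $K_f(\gamma)\le2$, although isolating that cube in an ordinary dyadic partition takes more than $j$ pieces. This difference matters because the gains we seek are themselves only logarithmic.

## 3. Theoretical justification

We first show that the number of instances required is controlled by $K_f(\gamma)$, with no logarithmic loss. We then bound $K_f$ at all accuracies together.

The function $\Psi=\Psi_n$ is increasing and unbounded, and
$$\Psi(\lambda t)\le\max(\lambda,\lambda^2)\,\Psi(t)\qquad(\lambda,t\ge0).\tag{2}$$
For $n=2$ and $\lambda\ge1$ this follows from $\ln(e+1/t)\le(1+\ln\lambda)\ln(e+1/(\lambda t))$. The other cases are immediate. In particular, $\Psi(s+t)\le4\Psi(s)+4\Psi(t)$.

### 3.1. Coverage lemmas

The first lemma is the stable compression argument of Bousquet *et al.* (2020). We include its proof.

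**Lemma 1**

*Let $d\ge1$ be an integer. Suppose a measurable rule assigns to each finite nonempty $S\subseteq\Omega$ a set $D(S)$ disjoint from $S$. Suppose each $S$ has a subset $W$ of at most $d$ points such that $D(S')=D(S)$ for every nonempty $S'$ with $W\subseteq S'\subseteq S$. Let $0<\epsilon,\delta<1$. If $S$ consists of $m\ge(8d+4\ln(1/\delta))/\epsilon$ independent draws from $\mu$, then $\mu(D(S))\le\epsilon$ with probability at least $1-\delta$.*

*Proof*

Split the draws into $2d$ fixed blocks, each of size at least $\lfloor m/2d\rfloor\ge m/4d$. For a set $I$ of $d$ blocks, let $S_I$ be the set of their points. Some $S_I$ contains $W$. For that $I$, the set $D(S_I)=D(S)$ misses all the draws in the other blocks, which number at least $m/4$.

For a fixed $I$, those draws are independent of $S_I$. Hence the probability that $\mu(D(S_I))>\epsilon$ and they all miss $D(S_I)$ is at most $e^{-\epsilon m/4}$. There are at most $4^d$ choices of $I$, and $4^de^{-\epsilon m/4}\le\delta$. ∎

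**Lemma 2**

*Let $f$ be any function with $K=K_f(\gamma)<\infty$. The predictor $h_\gamma$ built from $S$ is within $\gamma$ of $f$ on $S$. Moreover, there is $W\subseteq S$ with $|W|\le(n+2)(2^n+1)K$ such that every $S'$ with $W\subseteq S'\subseteq S$ produces the same $h_\gamma$.*

*Proof*

A point $x\in S\cap Q$ belongs to $L(Q)$ exactly when no cut cube $Q'$ satisfies $x\in Q'\subseteq Q$. Let $T$ be the smallest terminal cube containing $x$. No cut cube inside $T$ contains $x$, since one of its children would be a smaller terminal cube containing $x$. Thus $x\in L(T)$, which proves the first assertion.

Next we count the cuts. Take a family of $K$ cubes as in the definition of $K_f(\gamma)$. If $Q$ is cut, then $U(Q)$ is not contained in one atom. Hence some member $R\subsetneq Q$ of the family contains a point $x\in U(Q)$. No cut cube strictly inside $Q$ contains $x$, so $Q$ is the smallest cut cube containing $R$. Thus $R$ determines $Q$. Since $R\ne\Omega$, there are at most $K-1$ cuts and at most $2^nK$ terminal cubes.

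Each instance restricts the coefficients of an affine function to a slab in $\mathbb R^{n+1}$. By Helly's theorem, for each cut $Q$ there is a nonflat subset of $U(Q)$ with at most $n+2$ points. Put it in $W$.

For each terminal $T$, the optimality conditions express the coefficient vector of the fit as a nonnegative combination of inward normals of active constraints. By Carathéodory's theorem, $n+1$ of these suffice. Put the corresponding instances in $W$. Every subset of $L(T)$ containing them has the same fit. The bound on $|W|$ follows.

Finally let $W\subseteq S'\subseteq S$, and use primes for the run on $S'$. Sets of at most one point are flat, so the second rule in Table 1 is valid for all cubes. Induct upward from a level that separates the points of $S$. If $L'=L\cap S'$ on the children of $Q$, then $U'(Q)=U(Q)\cap S'$. This set is flat if $U(Q)$ is flat, and otherwise it contains the chosen nonflat subset. So the cuts are unchanged and $L'(Q)=L(Q)\cap S'$. The terminal cubes and their fits are therefore unchanged. ∎

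### 3.2. Approximation lemmas

For a dyadic cube $Q$, let $P_Q$ be the orthogonal projection of $f$ onto the affine functions in $L^2(Q)$, with Lebesgue measure. If $Q$ has parent $\widehat Q$, put
$$c_Q=\sup_Q|P_Q-P_{\widehat Q}|.$$
For $j\ge1$ put
$$E_j=2^{-j(n-2)}\sum_{Q\text{ of level }j}c_Q^2 .$$
The next lemma is a dyadic form of an estimate of Dorronsoro (1985).

**Lemma 3**

*If $f$ has slope at most 1, then $|f-P_Q|\le C_12^{-j}$ on each cube $Q$ of level $j$, where $C_1$ depends only on $n$. Also $\sum_jE_j\le C$.*

*Proof*

On affine functions, the supremum norm on $Q$ is at most $C2^{jn/2}$ times the $L^2(Q)$ norm. So the projection is bounded in the supremum norm, uniformly in $Q$. It preserves constants, which gives the first assertion.

Since $P_Q-P_{\widehat Q}$ is the projection of $f-P_{\widehat Q}$ in $L^2(Q)$, the same comparison of norms gives
$$E_j\le C4^j\sum_{R\text{ of level }j-1}\|f-P_R\|_{L^2(R)}^2 .$$
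Subtract $f(0)$ and extend $f$ to a compactly supported Lipschitz function on $\mathbb R^n$ with $\|\nabla f\|_2\le C$. Write $f=u+v$, where the Fourier transform of $u$ is the restriction of $\hat f$ to $|\xi|\le2^j$. Two applications of Poincaré's inequality give
$$\|f-P_R\|_{L^2(R)}\le C4^{-j}\|D^2u\|_{L^2(R)}+\|v\|_{L^2(R)} .$$
By Plancherel's theorem,
$$E_j\le C\int\Big(4^{-j}|\xi|^4\,\mathbf 1_{|\xi|\le2^j}+4^j\,\mathbf 1_{|\xi|>2^j}\Big)|\hat f(\xi)|^2\,d\xi .$$
The expressions in parentheses sum over $j$ to at most $C|\xi|^2$. Hence $\sum_jE_j\le C\|\nabla f\|_2^2\le C$. ∎

**Lemma 4**

*If $f$ has slope at most $B$ and $\tau_l=2^{-ln}K_f(B2^{-l})$, then $\sum_{l\ge0}\Psi_n(\tau_l)\le C$.*

*Proof*

By scaling we may take $B=1$. Put $\kappa_J=2^{-Jn}K_f((C_1+1)2^{-J})$. If $s$ is a fixed integer with $2^s\ge C_1+1$, then $\tau_l\le2^{sn}\kappa_{l+s}$. By (2) it suffices to bound $\sum_J\Psi(\kappa_J)$.

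Fix $0\le k\le J$. Mark all cubes of level at most $J-k$. Then process the levels $J,J-1,\ldots,J-k+1$ in that order. The *load* of a cube $Q$ is $c_Q$ plus the greatest load of an unmarked child. The second term is zero if $Q$ has level $J$ or has no unmarked child. Mark $Q$ if its load exceeds $2^{-J}$. Let $Z(J,k)$ count the cubes marked by this second rule, so that $Z(J,0)=0$.

Let $Q$ be the smallest marked cube containing a point $x$. The smaller cubes containing $x$, down to level $J$, are unmarked. Their coefficients sum to at most the load of the largest of them, and so to at most $2^{-J}$. Telescoping and Lemma 3 give $|f(x)-P_Q(x)|\le(C_1+1)2^{-J}$. Therefore
$$\kappa_J\le2\cdot2^{-kn}+2^{-Jn}Z(J,k).\tag{3}$$

From each cube counted by $Z(J,k)$, descend through unmarked children of greatest load. This gives a *chain* with at most one cube on each level in $(J-k,J]$, whose coefficients sum to more than $2^{-J}$. Different chains have no member in common, because the top of a chain is the smallest marked cube containing any of its members. We write $j(Q)$ for the level of $Q$.

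*The case $n\ge3$.* Take $k=J$. By the Cauchy–Schwarz inequality, every chain satisfies $\sum_Q2^{(J-j(Q))/2}c_Q^2\ge c4^{-J}$. Adding over the chains gives
$$2^{-Jn}Z(J,J)\le C\sum_{j=1}^J2^{-(J-j)(n-5/2)}E_j .$$
Now (3) and Lemma 3 give $\sum_J\kappa_J\le C$.

*The cases $n\le2$.* If $Z(J,k)<2^{(J-k)n}$ for all $k\le J$, then $\kappa_J\le3\cdot2^{-Jn}$. Such $J$ contribute at most $C$ in total.

For any other $J$, let $k=k_J\ge1$ be least with $Z(J,k)\ge2^{(J-k)n}$. Applying (3) with $k-1$ gives $\kappa_J\le C2^{-k_Jn}$. We shall define numbers $\Delta_i\ge0$ with $\sum_i\Delta_i\le C$, and an index $i=i(J)$, such that
$$\Psi(2^{-k_Jn})\le C\Delta_{i(J)}.\tag{4}$$

For $n=1$, put $i=J-k$ and $\Delta_i=\sum_{j>i}2^{-(j-i)/2}E_j$. These numbers have bounded sum by Lemma 3. By Cauchy–Schwarz, every chain satisfies $\sum_Q2^{(j(Q)-i)/2}c_Q^2\ge c4^{-J}$. Hence
$$2^i\le Z(J,k)\le C4^J2^{-i}\Delta_i .$$
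Thus $4^{-k}\le C\Delta_i$, which is (4).

For $n=2$, put $i=J+\lfloor\log_2k\rfloor$ and
$$\Delta_i=2^{-i}\sum_{Q:\ c_Q>2^{-i-2}}c_Q ,$$
where $Q$ ranges over all positive levels. Summing first over $i$ gives $\sum_i\Delta_i\le8\sum_Qc_Q^2=8\sum_jE_j\le C$. A chain has at most $k$ members, so its coefficients not exceeding $2^{-i-2}$ contribute at most $2^{-J-1}$. Its other coefficients contribute at least $2^{-J-1}$. Hence
$$4^{J-k}\le Z(J,k)\le2^{J+1+i}\Delta_i\le2k4^J\Delta_i .$$
Thus $\Psi(4^{-k})\le4^{-k}/k\le2\Delta_i$, which is (4).

In both cases $i(J)$ and $k_J$ together determine $J$. So the values $k_J$ belonging to one index $i$ are distinct. By (2), $\Psi(2^{-kn})$ at least halves when $k$ increases by one. The left sides of (4) belonging to one $i$ therefore sum to at most twice the largest of them, and so to at most $C\Delta_i$. Summing over $i$ completes the proof. ∎

### 3.3. Instance-based prediction theorems

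**Definition**

A learner receives $m$ examples $(x,f(x))$, with the instances drawn independently from $\mu$. It *succeeds at accuracy $\gamma$* if its predictor $g$ satisfies $\mu\{x:|g(x)-f(x)|>\gamma\}\le\epsilon$. Its *sample complexity on $f$* is the least $m$ for which it succeeds with probability at least $1-\delta$ under every distribution $\mu$ on $\Omega$. Here $0<\epsilon,\delta<1$.

The first theorem does not require continuity.

**Theorem 1**

*Let $f$ be a Borel function with $K_f(\gamma)<\infty$, and put $d=(n+2)(2^n+1)K_f(\gamma)$. Under every distribution, the algorithm in Table 1 succeeds at accuracy $\gamma$ with probability at least $1-\delta$ whenever $m\ge(8d+4\ln(1/\delta))/\epsilon$. Its predictor can be rebuilt from at most $d$ stored examples.*

*Proof*

By Lemma 2, the sets $D(S)=\{x:|h_\gamma(x)-f(x)|>\gamma\}$ satisfy the hypotheses of Lemma 1. The examples in $W$ reproduce $h_\gamma$. ∎

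The next theorem is our main upper bound.

**Theorem 2**

*Let $f:\Omega\to\mathbb R$ have slope at most $B>0$. There are numbers $\theta_0,\theta_1,\ldots$, depending only on $f$ and $B$, with*
$$\sum_{l\ge0}\Psi_n(\theta_l)\le C$$
*and the following property. For every $l\ge0$, every distribution, and all $0<\epsilon,\delta<1$, the algorithm in Table 2 succeeds at accuracy $B2^{-l}$ with probability at least $1-\delta$ whenever*
$$m\ge\frac{\theta_l\,2^{ln}+4\ln(1/\delta)}{\epsilon}.$$

*Proof*

Let $\gamma=B2^{-l}$, and let $\eta_*$ be the power of 2 in $(\gamma/6,\gamma/3]$. Let $\mathcal H$ be the set of powers of 2 in $[\eta_*,\sqrt nB]$. This set does not depend on the sample. Define
$$D(S)=\{x:f(x)\notin[a,b]\}\ \cup\bigcup_{\eta\in\mathcal H}\{x:|h_\eta(x)-f(x)|>\eta\}.$$
Let $W$ consist of instances attaining $a$ and $b$, together with the sets supplied by Lemma 2 for all $\eta\in\mathcal H$. Then Lemma 1 applies with
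$$d=2+(n+2)(2^n+1)\sum_{\eta\in\mathcal H}K_f(\eta).$$
Put $\theta_l=8d\,2^{-ln}$. For the stated $m$ we have $\mu(D(S))\le\epsilon$ with probability at least $1-\delta$.

Let $x\notin D(S)$. If $a=b$, the prediction is exact. Otherwise $|z-f(x)|\le\Gamma$ initially. Suppose $|z-f(x)|\le2\eta$ before a step with $\eta\in\mathcal H$. The interval used in that step contains $f(x)$, so afterward
$$|z-f(x)|\le|h_\eta(x)-f(x)|\le\eta .$$
We have $\Gamma/2\le\sqrt nB$ and $m\ge|\mathcal H|$. So if $\Gamma>\eta_*$, the loop reaches $\eta_*$ through members of $\mathcal H$. Whether or not $\Gamma>\eta_*$, there is thus a stage at which the error is at most $\eta'=\min(\Gamma,\eta_*)$ and all remaining steps have $\eta\le\eta'/2$. These steps move $z$ by at most $2\eta'$ in total. The final error is at most $3\eta_*\le\gamma$.

It remains to bound the sum. The members of $\mathcal H$ lie in distinct intervals $[B2^{-j},B2^{1-j})$ with $-C\le j\le l+3$. Since $K_f$ is nonincreasing, $d\le C\sum_{j=0}^{l+3}K_f(B2^{-j})$. In the notation of Lemma 4,
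$$\theta_l\le C\sum_{j=0}^{l+3}2^{-(l+3-j)n}\tau_j\le C\max_{0\le j\le l+3}2^{-(l+3-j)/2}\tau_j .$$
By (2), $\Psi(\theta_l)\le C\sum_{j=0}^{l+3}2^{-(l+3-j)/2}\Psi(\tau_j)$. Sum over $l$ and apply Lemma 4. ∎

For an arbitrary accuracy $\gamma\le B$, take $l=\lceil\log_2(B/\gamma)\rceil$. Since $\theta_l\le C$, Theorem 2 gives polynomial learnability with the optimal bound (1). Since $\theta_l\to0$, each fixed target needs only
$$\frac{o(\gamma^{-n})+4\ln(1/\delta)}{\epsilon}$$
instances, where the $o$-term does not depend on the distribution, $\epsilon$, or $\delta$.

The gain is quantitative at most accuracies. For $L\ge2$, at least nine tenths of the indices $l<L$ have $\Psi_n(\theta_l)\le C/L$. At these indices $\theta_l$ is at most $C/\sqrt L$ for $n=1$, at most $C(\ln L)/L$ for $n=2$, and at most $C/L$ for $n\ge3$.

## 4. Lower bounds

Here we show that every sequence allowed by Theorem 2 can be forced, whatever the learner.

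Write $Mg$ for the centered Hardy–Littlewood maximal function of $g$. We use two standard facts. The first is $\|Mg\|_2\le C\|g\|_2$. The second is that a function $u\in W^{1,2}(\mathbb R^n)$ satisfies
$$|u(x)-u(y)|\le C_2|x-y|\big(M|\nabla u|(x)+M|\nabla u|(y)\big)\tag{5}$$
at all its Lebesgue points, and hence everywhere if $u$ is continuous (see Bojarski and Hajłasz 1993). The constant $C_2$ depends only on $n$. Our use of (5) is the Lipschitz truncation method of Acerbi and Fusco (1984).

**Theorem 3**

*Let $0<\epsilon\le1/16$ and $0<\delta\le1/2$. Let $\theta_l\ge0$ satisfy $\sum_l\Psi_n(\theta_l)<\infty$. For every learner there is a function $f$ of slope at most 1 on which its sample complexity at accuracy $2^{-l}$ exceeds $\theta_l2^{ln}/\epsilon$ for all sufficiently large $l$. The learner may be randomized, and may be told the accuracy, $\epsilon$, $\delta$, and the distribution.*

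*Proof*

We add one layer of randomly signed bumps for each accuracy, and then discard the part of the sum that is too steep. Put $\lambda=1/(4C_2)$.

*The layers.* For $l\ge1$, let $N_l$ be the least $n$th power of an integer with $N_l\ge\max(l,1024\,\theta_l2^{ln})$. Put $t_l=N_l2^{-ln}$. Then $t_l\le C(\theta_l+l2^{-ln})$, so $\sum_l\Psi(t_l)<\infty$ and $t_l\to0$. Set
$$H=2^{1-l},\qquad r=\tfrac14N_l^{-1/n},\qquad\rho=H/\lambda .$$
The ratio $r/\rho=(\lambda/8)t_l^{-1/n}$ tends to infinity. We consider only $l\ge l_0$, where $l_0\ge4$ is large enough that $r/\rho\ge e$. Define
$$\varphi_l(x)=\begin{cases}H\,(1-|x|/r)_+,&n=1,\\[2pt] H\min\{1,\ \ln_+(r/|x|)/\ln(r/\rho)\},&n=2,\\[2pt] H\,(1-|x|/\rho)_+,&n\ge3.\end{cases}$$
In each case $\varphi_l(0)=H$, the slope is at most $\lambda$, and $\varphi_l$ vanishes for $|x|\ge r$. The values of $\|\nabla\varphi_l\|_2^2$ are respectively $2H^2/r$, $2\pi H^2/\ln(r/\rho)$, and a constant times $H^n$. Thus, for $l_0$ large,
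$$N_l\|\nabla\varphi_l\|_2^2\le C\Psi_n(t_l).\tag{6}$$

Divide $\Omega$ into $N_l$ congruent cubes. In each, choose a *center* $z$ uniformly from the concentric cube of half the side, and choose a fair sign $s_z$. All choices, in all layers, are independent. Put
$$g_l(x)=\sum_zs_z\varphi_l(x-z),\qquad F=\sum_{l\ge l_0}g_l .$$
The bumps of one layer do not overlap. So $|\nabla g_l|\le\lambda$ almost everywhere, and $\|\nabla g_l\|_2^2$ equals the left side of (6). The number $\sigma=\sum_{l\ge l_0}\|\nabla g_l\|_2^2$ is nonrandom, and it can be made as small as we wish by increasing $l_0$.

The series for $F$ converges uniformly, so $F$ is continuous. The gradients of its terms are independent and have mean zero, so their sum converges in mean square in $L^2$. Hence $F\in W^{1,2}$ almost surely, and $\mathbb E\|\nabla F\|_2^2=\sigma$. With probability at least $1/2$ we have $\|\nabla F\|_2^2\le2\sigma$, and then
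$$\|\nabla(F-g_l)\|_2^2\le6\sigma\tag{7}$$
for every $l\ge l_0$.

*The target.* By (5), $F$ has slope at most 1 on $G=\{x:M|\nabla F|(x)\le2\lambda\}$. Let $f$ be its McShane extension,
$$f(x)=\inf_{y\in G}\big(F(y)+|x-y|\big).$$
This function has slope at most 1 and equals $F$ on $G$.

Call a center $z$ of layer $l$ *good* if $M|\nabla(F-g_l)|(z)\le\lambda$. This property does not depend on the signs of layer $l$. A good center lies in $G$, so
$$f(z)=(F-g_l)(z)+s_zH.\tag{8}$$

Condition on the other layers, and suppose (7) holds for this $l$. The set where $M|\nabla(F-g_l)|>\lambda$ has volume at most $C\sigma$, which is at most $2^{-n}/4$ if $l_0$ is large. The centers are independent, and each has density at most $2^nN_l$ in its own cube. So the expected number that are not good is at most $N_l/4$. By Hoeffding's inequality,
$$\Pr\big(\text{(7) holds for }l\text{ and fewer than }N_l/2\text{ centers are good}\big)\le e^{-N_l/8}.\tag{9}$$

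*The distributions.* Now condition on everything except the signs of layer $l$, and suppose at least $N_l/2$ centers are good. Let $N'=\lfloor N_l/4\rfloor\ge N_l/8$. Order the centers by a fixed ordering of their cubes. Let $\mu_l$ give mass $1-16\epsilon$ to the first good center, and mass $16\epsilon/N'$ to each of the next $N'$ good centers, which we call *light*.

Fix $m\le\theta_l2^{ln}/\epsilon$, and give the learner $m$ examples from $\mu_l$. The expected number of light draws is $16\epsilon m\le N'/8$. Let $V$ be the event that at most $N'/2$ draws are light. It has probability at least $3/4$, whatever the signs.

By (8), the examples reveal nothing about the signs of unseen centers. Given the examples and the learner's random choices, those signs remain independent and fair. The two possible values in (8) differ by $4\cdot2^{-l}$, so no prediction is within $2^{-l}$ of both. On $V$, the number of mispredicted light centers therefore stochastically dominates a binomial variable with $\lceil N'/2\rceil$ trials and parameter $1/2$. Success requires this number to be at most $N'/16$. Hence, averaging over the signs,
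$$\Pr(\text{success and }V)\le e^{-cN_l}.$$

If a choice of signs gives success probability at least $1/2$, then it gives the event "success and $V$" probability at least $1/4$. By Markov's inequality, such choices have probability at most $4e^{-cN_l}$. The probability that this happens for some $m\le\theta_l2^{ln}/\epsilon$ is at most
$$4(1+N_l/\epsilon)e^{-cN_l}.\tag{10}$$

Since $N_l\ge l$, the bounds (9) and (10) are summable over $l$. By the Borel–Cantelli lemma, almost surely only finitely many of the corresponding events occur. Choose such an outcome that also satisfies $\|\nabla F\|_2^2\le2\sigma$. For its target $f$, all large $l$, and all $m\le\theta_l2^{ln}/\epsilon$, the learner succeeds under $\mu_l$ with probability less than $1/2\le1-\delta$. ∎

Combining Theorems 2 and 3 gives the test.

**Theorem 4**

*Fix $n\ge1$, $0<\epsilon\le1/16$, $0<\delta\le1/2$, and a sequence $\theta_l\ge0$. The following are equivalent.*

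1. *For every learner there is a function on $[0,1]^n$ of slope at most 1 on which its sample complexity at accuracy $2^{-l}$ is at least $\theta_l2^{ln}/\epsilon$ for all large $l$.*
2. $\sum_l\Psi_n(\theta_l)<\infty$.

*Proof*

Theorem 3 shows that the second statement implies the first. Conversely, apply the first statement to the algorithm in Table 2. Let $\theta'_l$ be the numbers that Theorem 2 gives for the resulting target. For large $l$,
$$\theta_l\le\theta'_l+2^{-ln}\big(1+4\ln(1/\delta)\big).$$
The sum converges by (2). ∎

Table 3 shows where the boundary falls.

TABLE 3. Lower bounds that one target can force at all sufficiently fine accuracies $2^{-l}$

| Dimension | Number of instances | Can be forced exactly when |
|---|---|---|
| $n=1$ | $2^{l}\big/\big(\epsilon\sqrt l\,(\ln l)^\beta\big)$ | $\beta>1/2$ |
| $n=2$ | $2^{2l}\big/\big(\epsilon\,l\,(\ln l)^\beta\big)$ | $\beta>0$ |
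| $n\ge3$ | $2^{nl}\big/\big(\epsilon\,l\,(\ln l)^\beta\big)$ | $\beta>1$ |

Any nonnegative sequence tending to zero passes the test once it is set to zero outside a sufficiently sparse infinite set. So the term $o(\gamma^{-n})$ cannot be replaced by any one smaller order of growth that holds for all targets at all fine accuracies.

## 5. Discussion

A function of bounded slope has finite gradient energy, and being difficult at one accuracy uses up part of it. The function $\Psi_n$ gives the cost: forcing a fraction $t$ of the minimax sample size takes energy of order $\Psi_n(t)$. The cheapest obstacles are wide tents on the line, logarithmic peaks in the plane, and narrow cones in higher dimensions.

Kibler *et al.* (1989) expected that storage reduction would extend to numeric prediction. Theorem 1 and Lemma 4 give a guarantee of this kind. Once the tolerance $\gamma$ is chosen, the predictor for a fixed target of bounded slope is determined by $o(\gamma^{-n})$ stored examples, however large the training set.

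The results have limits. They concern noise-free values and fixed dimension, and their constants depend on $n$. The upper bounds are for the algorithms of Sect. 2, and we do not claim them for the nearest neighbor rule. Finally, the convergence $\theta_l\to0$ cannot be uniform over targets, since (1) is the minimax order. A user who must fix the sample size in advance, knowing only $B$, still needs the number in (1).

## References

ACERBI, E., and FUSCO, N. 1984. Semicontinuity problems in the calculus of variations. Archive for Rational Mechanics and Analysis, **86**: 125–145.

ANTOS, A., GYÖRFI, L., and KOHLER, M. 2000. Lower bounds on the rate of convergence of nonparametric regression estimates. Journal of Statistical Planning and Inference, **83**: 91–100.

ASHLAGI, Y., GOTTLIEB, L.-A., and KONTOROVICH, A. 2021. Functions with average smoothness: structure, algorithms, and learning. Conference on Learning Theory. arXiv:2007.06283.

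ATTIAS, I., HANNEKE, S., KALAVASIS, A., KARBASI, A., and VELEGKAS, G. 2023. Optimal learners for realizable regression: PAC learning and online learning. arXiv:2307.03848.

BOJARSKI, B., and HAJŁASZ, P. 1993. Pointwise inequalities for Sobolev functions and some applications. Studia Mathematica, **106**: 77–92.

BOUSQUET, O., HANNEKE, S., MORAN, S., and ZHIVOTOVSKIY, N. 2020. Proper learning, Helly number, and an optimal SVM bound. Conference on Learning Theory.

COHEN, A., DEVORE, R., PETRUSHEV, P., and XU, H. 1999. Nonlinear approximation and the space $BV(\mathbb R^2)$. American Journal of Mathematics, **121**: 587–628.

DAHMEN, W., and PETRUSHEV, P. 2006. "Push-the-error" algorithm for nonlinear $n$-term approximation. Constructive Approximation, **23**: 261–304.

DASKALAKIS, C., and GOLOWICH, N. 2022. Fast rates for nonparametric online learning: from realizability to learning in games. Symposium on Theory of Computing. arXiv:2111.08911.

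DEVORE, R.A. 1998. Nonlinear approximation. Acta Numerica, **7**: 51–150.

DORON-ARAD, I., MEHALEL, I., and MOSSEL, E. 2026. Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

DORRONSORO, J.R. 1985. A characterization of potential spaces. Proceedings of the American Mathematical Society, **95**: 21–31.

HANNEKE, S., KONTOROVICH, A., and KORNOWSKI, G. 2023. Near-optimal learning with average Hölder smoothness. arXiv:2302.06005.

KIBLER, D., AHA, D.W., and ALBERT, M.K. 1989. Instance-based prediction of real-valued attributes. Computational Intelligence, **5**: 51–57.

KIMBER, D., and LONG, P.M. 1995. On-line learning of smooth functions of a single variable. Theoretical Computer Science, **148**: 141–156.

KOHLER, M. 2014. Optimal global rates of convergence for noiseless regression estimation problems with adaptively chosen design. Journal of Multivariate Analysis, **132**: 197–208.

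KOHLER, M., and KRZYŻAK, A. 2013. Optimal global rates of convergence for interpolation problems with random design. Statistics and Probability Letters, **83**: 1871–1879.

KOLMOGOROV, A.N., and TIKHOMIROV, V.M. 1961. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. American Mathematical Society Translations, Series 2, **17**: 277–364.

LONG, P.M. 2000. Improved bounds about on-line learning of smooth functions of a single variable. Theoretical Computer Science, **241**: 25–35.
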